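\documentclass[11pt]{scrartcl}

\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage{enumerate}

\newcommand{\N}{\mathbb{N}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Sol}{\mathcal{S}}
\newcommand{\one}{\mathbf{1}}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{algo}[theorem]{Algorithm}

\begin{document}

\begin{center}
{\LARGE Projection algorithms for linear inequalities\smallskip\\ can generate exponentially long sequences}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\bigskip
\noindent\textbf{Abstract.} In every sufficiently large dimension $d$ we construct a linear subspace of $\R^d$ and an initial point for which the method of alternating projections between this subspace and the nonnegative orthant is exponentially long. The iterates in the subspace have \emph{length} $\sum_{k\ge0}\Vert x_{k+1}-x_k\Vert$ at least $2^{cd}$ times the initial distance to the solution set, where $c>0$ is a (very small) absolute constant. We obtain examples of the same kind for averaged projections onto at most $d$ half-spaces, for the projected gradient method with small steps on a linear program with at most $d$ constraints, and for the proximal-gradient method on the Lasso. Consequently, the universal bound $2^{O(d\log d)}$ that follows from self-contractedness is optimal up to the logarithm in the exponent, already for these problems.

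\section{Introduction}

Self-contracted curves were introduced in~\cite{DLS} as a metric model for the gradient orbits of convex functions. In $\R^d$ their length is at most a constant $C_d$ times their diameter~\cite{MP,DDDL,LMV}. B\"ohm and Daniilidis~\cite{BD} proved that the proximal-gradient method, alternating projections and averaged projections all produce self-contracted sequences. They deduced that the length of the iterates is at most $C_d$ times the distance from the initial point to the solution set, whatever the convex sets or functions involved.\smallskip

The classical argument gives $C_d\le 2^{O(d\log d)}$. This constant has to cover arbitrarily complicated convex data, whereas the typical input of these algorithms is a single matrix. It is therefore natural to expect a much better estimate for typical problem classes, and for linear \emph{equations} this is indeed the case. Gupta, Balakrishnan and Ramdas~\cite{GBR} showed that the worst-case constant for gradient descent is of order $\sqrt d$ on convex quadratic functions, and also on separable quasiconvex functions. The quadratic case includes alternating projections between two subspaces.\smallskip

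We show that the situation changes completely for linear \emph{inequalities}. If one of the two subspaces is replaced by the nonnegative orthant, the worst-case constant jumps to at least $2^{cd}$ for large $d$, see Theorem~\ref{thm:AP}. The same happens for averaged projections onto at most $d$ half-spaces (Proposition~\ref{prop:averaged}), for the projected gradient method with small steps in linear programming (Proposition~\ref{prop:LP}) and for iterative soft thresholding (Corollary~\ref{cor:lasso}). All of these come from one example for gradient descent, given in Theorem~\ref{thm:main}. The examples have specially chosen initial points and real data of widely different magnitudes. The absolute constant $c>0$ produced by the proof is extremely small, and we make no attempt to optimize it.\smallskip

For general smooth convex functions, the lower bound recorded in~\cite{GBR} is still of order~$\sqrt d$. Exponential lower and upper bounds for the gradient curves of unrestricted convex functions have been announced by S.~Bubeck, originating in work with O.~Angel, T.~Merch\'an and F.~Nazarov. (We quote this announcement from memory and do not use it.) Accordingly, we claim no novelty for the mere existence of exponentially long self-contracted curves, nor for the snowflake principle of spending new coordinates on ever finer oscillations. The difficulty addressed here is the \emph{size} of the problem. Sufficiently regular, strongly self-contracted curves are gradient orbits of convex functions~\cite{DL}, but this gives no control on the complexity of the function. For a polygonal line, the obvious construction spends one inequality on each edge, so the ratio of length to diameter never exceeds the number of inequalities.\smallskip

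Our approach is to build a self-similar polygonal line with $n$ scales and exponential length, and to derive all the inequalities associated with its edges from only $O(n)$ inequalities in additional variables (Proposition~\ref{prop:factor}). The passage from a nonnegative factorization to such a lifted description goes back to Yannakakis~\cite{Y}, and lifts of logarithmic size are known for regular polygons~\cite{BN,FRT}. To obtain an exponent that is linear in $d$, each scale has to cost a bounded number of inequalities, although the line lives in a space whose dimension grows with $n$. We achieve this by letting distant scales share their coordinates, an idea borrowed from the proof of Assouad's embedding theorem~\cite{A}.\smallskip

The result belongs to the family of examples initiated by Klee and Minty~\cite{KM}. Other members are Lasso regularization paths with exponentially many pieces~\cite{MY} and central paths with exponential total curvature~\cite{ABGJ}. As in the latter work, our data involve a small parameter raised to exponentially large powers. Note that many pieces, or a large total curvature, do not by themselves make a bounded path long. In a different direction, Ryu~\cite{R} has recently shown that Nesterov's accelerated flow can have infinite length.

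\section{Preliminaries}

We work with the Euclidean norm $\Vert\cdot\Vert$ and the induced operator norm. For a nonempty closed convex set $C$, we write $P_C$ for the projection onto $C$ and $d_C$ for the distance to $C$. Inequalities between vectors and the positive part $u_+$ are understood coordinatewise, so that $u_+=P_{\R^d_+}(u)$. The vector of all ones is $\one$, and $[\,\cdot\,]$ equals $1$ if the enclosed condition holds and $0$ otherwise.

\begin{definition}[self-contracted sequence, length]
A sequence $\{x_k\}_{k\in\N}$ in $\R^d$ is \emph{self-contracted} if $\Vert x_j-x_i\Vert\le\Vert x_j-x_k\Vert$ whenever $k\le i\le j$. The \emph{length} of a sequence is $\ell(\{x_k\}):=\sum_{k}\Vert x_{k+1}-x_k\Vert$.
\end{definition}

Every algorithm considered below is a proximal-gradient method for a solvable convex problem, with stepsizes at most the inverse of a Lipschitz constant of the gradient. By~\cite[Section~3]{BD}, its iterates are self-contracted and their distance to any point of the solution set $\Sol$ is nonincreasing. This implies
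\begin{equation}\label{eq:upper}
\ell(\{x_k\})\le 12\,\big(3\sqrt{d+1}\big)^d\; d_{\Sol}(x_0).
\end{equation}
This estimate serves only as a benchmark. For the reader's convenience we recall how it follows from the mean width argument of~\cite{MP,DDDL}.

Place the origin at $P_\Sol(x_0)$. The functions $h_k(u):=\sup_{j\ge k}\langle u,x_j\rangle$ decrease with $k$ and satisfy $|h_k|\le d_\Sol(x_0)$ on the unit ball. Fix $k$ with $s:=x_k-x_{k+1}\neq0$. By self-contractedness, the vectors $x_k-x_j$, $j>k$, have pairwise nonnegative inner products and satisfy $\langle s,x_k-x_j\rangle\ge\Vert s\Vert^2/2$. By Carath\'eodory's theorem, any convex combination of their normalizations has norm at least $1/\sqrt{d+1}$. Hence there is a unit vector $e$ with $\langle e,x_k-x_j\rangle\ge\Vert x_k-x_j\Vert/\sqrt{d+1}$ for all $j>k$. It follows that $h_k-h_{k+1}\ge\Vert s\Vert/6$ on the ball with center $(e+s/\Vert s\Vert)/3$ and radius $1/(3\sqrt{d+1})$. Integrating over the unit ball and summing over $k$ gives~\eqref{eq:upper}.

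\section{Gradient descent for linear inequalities can be exponentially long}

Given a matrix $A$ with $d$ columns and $\Vert A\Vert\le1$, we look for a point of the polyhedral cone $\Sol=\{x\in\R^d: Ax\le0\}$. This cone is the set of minimizers of the convex function
\begin{equation}\label{eq:f}
f(x):=\tfrac12\Vert (Ax)_+\Vert^2,
\end{equation}
whose gradient $\nabla f(x)=A^\top(Ax)_+$ is $1$-Lipschitz. We call stepsizes $\{\alpha_k\}_{k\in\N}$ \emph{admissible} if $0<\alpha_k\le1$ and $\sum_k\alpha_k=\infty$.

\begin{algo}[Gradient descent for linear inequalities]\label{alg:GD}
Given $x_0\in\R^d$ and admissible stepsizes, set
\[
x_{k+1}=x_k-\alpha_kA^\top(Ax_k)_+,\qquad k\ge0 .
\]
\end{algo}

\begin{theorem}[Main result]\label{thm:main}
There is an absolute constant $c>0$ with the following property. For every sufficiently large $d$ there are a matrix $A$ with $d$ columns, at most $d$ rows and $\Vert A\Vert\le1$, and a point $x_0\notin\Sol$, such that for all admissible stepsizes Algorithm~\ref{alg:GD} satisfies
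\begin{equation}\label{eq:lower}
\ell(\{x_k\})\ge 2^{cd}\,d_\Sol(x_0).
\end{equation}
\end{theorem}

The proof has three parts. We define a long polygonal line (Section~\ref{sub:line}), describe it by few linear inequalities (Section~\ref{sub:factor}), and show that the algorithm follows it (Section~\ref{sub:follow}).

\subsection{A long polygonal line}\label{sub:line}

Fix an integer $n\ge1$ and the constants
\[
b=10^6,\qquad r=10^{-2},\qquad \beta=r/b=10^{-8},\qquad \kappa=\sqrt{r\beta}=10^{-5},\qquad\gamma=\beta/5 .
\]
The vertices are indexed by the set of words
\[
W:=\big\{\tau\in\{0,1,\dots,b\}^n:\ \text{if $\tau_l\in\{0,b\}$, then $\tau_i=0$ for all $i>l$}\big\},
\]
in lexicographic order. We put $\tau_l=0$ for $l\notin\{1,\dots,n\}$ and $\chi_l(\tau):=(\tau_l,\tau_{l+1})$. Pairs of letters are also ordered lexicographically. Let
\[
t_l(\tau):=\sum_{i\ge l}\beta^{i-l}\tau_i,\qquad\text{so that}\qquad t_l=\tau_l+\beta t_{l+1}.
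\]
Backward induction gives $0\le t_l\le b$, and therefore $\tau_l\le t_l\le\tau_l+r$.

Let $e_0,\dots,e_b$ be the standard basis of $\R^{b+1}$, and let $\psi:[0,b]\to\R^{b+1}$ be the staircase with coordinates
\[
\psi_i(t):=\min\big\{1,(t-i+\tfrac12)_+\big\},\qquad i=0,\dots,b .
\]
For $t\ge t'$, the coordinates of $\psi(t)-\psi(t')$ lie in $[0,1]$ and add up to $t-t'$. Our polygonal line visits, in the order of $W$, the points
\[
v(\tau):=\big(\kappa^l\,\psi(t_l(\tau))\big)_{l=1}^n\in\R^{n(b+1)} .
\]

Let $\sigma$ be a nonzero word, and let $m$ be the position of its last nonzero letter. Then $\sigma_1,\dots,\sigma_{m-1}\in\{1,\dots,b-1\}$, and the predecessor of $\sigma$ in $W$ is
\[
\sigma^-=(\sigma_1,\dots,\sigma_{m-1},\sigma_m-1,\iota,0,\dots,0),\qquad
\iota=\begin{cases}b&\text{if $\sigma_m\ge2$ and $m<n$,}\\0&\text{otherwise.}\end{cases}
\]
Note that $\beta\iota\in\{0,r\}$. The $l$-th block of the edge $s:=v(\sigma)-v(\sigma^-)$ equals
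\begin{equation}\label{eq:edge}
\kappa^l\cdot\begin{cases}
(1-\beta\iota)\,\beta^{m-l}\,e_{\sigma_l}&\text{if } l<m,\\
(\frac12-\beta\iota)\,e_{\sigma_m-1}+\frac12\,e_{\sigma_m}&\text{if } l=m,\\
\psi(0)-\psi(\iota)&\text{if } l=m+1,\\
0&\text{if } l>m+1.
\end{cases}
\end{equation}
In particular $s\ne0$.

\begin{lemma}[Length and diameter]\label{lem:length}
The polygonal line has diameter at most $1/2$ and length at least $6^n$.
\end{lemma}
\begin{proof}
Since $\Vert\psi(t)-\psi(t')\Vert^2\le|t-t'|\le b$, the squared diameter is at most $b\kappa^2/(1-\kappa^2)<1/4$. There are $b(b-1)^{n-1}$ edges with $m=n$. By~\eqref{eq:edge} each of them has length at least $\kappa^n/\sqrt2$. As $\kappa(b-1)\ge9$, the total length is at least $9^n/\sqrt2\ge6^n$.
\end{proof}

We keep $\sigma$ fixed and study the position of the other vertices relative to the edge $s$. Define
\[
K(\tau):=\beta^{-m}\langle s,v(\tau)-v(\sigma)\rangle,\qquad\tau\in W,
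\]
and the sets
\[
Z_l:=\{\tau:\tau_l=\sigma_l\}\quad(l<m),\qquad
Z_m:=\big\{\tau:\chi_m(\tau)\in\{\chi_m(\sigma^-),\chi_m(\sigma)\}\big\}.
\]
Two facts follow from the definition of $W$. A word of $Z_m$ coincides with $\sigma^-$ or with $\sigma$ from position $m$ onwards. A word outside $Z_m$ satisfies either $\chi_m(\tau)<\chi_m(\sigma^-)$ or $\chi_m(\tau)>\chi_m(\sigma)$.

\begin{lemma}[Decomposition into scales]\label{lem:scales}
We can write $K=\sum_{l=1}^m r^lK_l$, where the functions $K_l:W\to[-3,3]$ have the following properties.
\begin{enumerate}[(i)]
\item For $l<m$, we have $K_l=0$ on $Z_l$, and $K_l(\tau)\ge2/5$ if $\tau_l>\sigma_l$.
\item $K_m$ depends only on $\tau_m,\dots,\tau_n$, and $K_m(\tau)\ge2\gamma$ if $\chi_m(\tau)>\chi_m(\sigma)$.
\item Once $\chi_l(\tau)$ is fixed, $K_l(\tau)$ is an affine function of $t_l(\tau)$.
\end{enumerate}
\end{lemma}
\begin{proof}
By~\eqref{eq:edge} and $\kappa^2=r\beta$, we have $K=\sum_{l=1}^mr^lB_l$, where
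\begin{align*}
B_l(\tau)&=(1-\beta\iota)\big(\psi_{\sigma_l}(t_l(\tau))-\psi_{\sigma_l}(t_l(\sigma))\big)\qquad(l<m),\\
B_m(\tau)&=(\tfrac12-\beta\iota)\big(\psi_{\sigma_m-1}(t_m(\tau))-1\big)+\tfrac12\big(\psi_{\sigma_m}(t_m(\tau))-\tfrac12\big)-R(\tau),\\
R(\tau)&=r\beta\,\big\langle\psi(\iota)-\psi(0),\,\psi(t_{m+1}(\tau))-\psi(0)\big\rangle .
\end{align*}
Here $0\le R\le r\beta t_{m+1}\le r^2$, and $|B_l|\le4/5$ for all $l\le m$. Put $\Delta_l:=t_l-t_l(\sigma)$, $c_1:=0$ and $c_{l+1}:=(1-\beta\iota+c_l)/b$. Then $0\le c_l\le2/b$, so $|c_l\Delta_l|\le2$. Set
\[
K_l:=B_l+c_l\Delta_l-rc_{l+1}\Delta_{l+1}\quad(l<m),\qquad K_m:=B_m+c_m\Delta_m .
\]
The added terms telescope, so $K=\sum_l r^lK_l$, and $|K_l|\le3$. Property (iii) holds because $t_{l+1}=(t_l-\tau_l)/\beta$ and $\psi$ is affine on each interval $[i,i+r]\cap[0,b]$ with $i$ an integer.

Let $l<m$. On $Z_l$ we have $\Delta_l=\beta\Delta_{l+1}$ and $B_l=(1-\beta\iota)\Delta_l$, so $K_l=0$ by the choice of $c_{l+1}$. If $\tau_l>\sigma_l$, then $\Delta_l>0$ and $\psi_{\sigma_l}(t_l(\tau))=1$. Hence $K_l\ge(1-r)(\frac12-r)-2r\ge2/5$.

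Finally, let $\chi_m(\tau)>\chi_m(\sigma)$, so that $\Delta_m\ge0$. If $\tau_m>\sigma_m$, then $K_m\ge\frac14-r^2\ge2\gamma$. Otherwise $\tau_m=\sigma_m$ and $\tau_{m+1}\ge1$, and then $K_m\ge(\frac12-r)\beta t_{m+1}\ge2\gamma$.
\end{proof}

\subsection{A nonnegative factorization of linear size}\label{sub:factor}

Denote the vertices, in order, by $v_0,\dots,v_N$, and put $s_j:=v_j-v_{j-1}$. The next statement is the heart of the construction. Its point is that $J$ is linear in $n$, although $N$ is exponential.

\begin{proposition}[Factorization]\label{prop:factor}
There is an absolute constant $C_0$ such that, for every $n$, there are an integer $J\le C_0n$, numbers $\varphi_0>\varphi_1>\dots>\varphi_N=0$ and vectors $u_j,y_i\in\R^J_+$ with
\begin{equation}\label{eq:factor}
\varphi_i-\varphi_j+\lambda_j\langle s_j,v_i-v_j\rangle=\langle u_j,y_i\rangle,\qquad
\lambda_j:=\frac{\varphi_{j-1}-\varphi_j}{\Vert s_j\Vert^2},
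\end{equation}
for all $0\le i\le N$ and $1\le j\le N$.
\end{proposition}

We shall split the left-hand side of~\eqref{eq:factor}, regarded as a function of $i$, into pieces to which the following elementary lemma applies.

\begin{lemma}[Few generators]\label{lem:net}
Let $D,M\ge1$ be integers, $U$ a space of dimension at most $D$ of real functions on a finite set $X$, and $w$ a positive function on $X$. There are at most $(DM)^D$ nonnegative functions on $X$ whose conic hull contains every $g\in U$ that satisfies $aw\le g\le Maw$ for some $a\ge0$.
\end{lemma}
\begin{proof}
We may assume that $w=1$, $a=1$ and $D':=\dim U\ge1$. Fix a basis of $U$, and choose $\xi_1,\dots,\xi_{D'}\in X$ maximizing the absolute value of the determinant of its evaluation matrix. By Cramer's rule, the functions $g_i\in U$ with $g_i(\xi_j)=[i=j]$ satisfy $|g_i|\le1$ on $X$.

If $g\in U$ and $1\le g\le M$, then $g=\sum_ig(\xi_i)g_i$. Thus $g$ is a convex combination of the functions obtained by rounding each coefficient up or down to a multiple of $1/D$. These functions differ from $g$ by at most $1$, so they are nonnegative. Their coefficients lie in $[1,M]\cap\frac1D\mathbb Z$, which leaves at most $(DM)^D$ possibilities.
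\end{proof}

We now introduce the relevant spaces, none of which depends on $\sigma$. Let $p=13$, and let $\equiv$ denote congruence modulo $p$. In all sums, positions range over $\{1,\dots,n\}$. For letters $i,i'$ put
\[
\rho(i,i'):=\begin{cases}1/5&\text{if } i'>i,\\0&\text{if } i'=i,\\-4&\text{if } i'<i,\end{cases}
\qquad\qquad\hat\rho(i,i'):=\rho(i,i')-\rho(i,0).
\]
Let $w_l:=(8b+1)^{n-l}$, and let $\delta\in(0,1)$ be a parameter to be fixed later. We define $U_l$ as the span of the following functions on $W$: the constant $1$, the function $t_l$, the two functions
\[
\Theta_l(\tau):=\delta^{\,2\sum_{i\ge l}w_i\tau_i},\qquad
q_l(\tau):=\sum_{l\le i<i',\ i\equiv i'}10^{-i-i'}\hat\rho(\tau_i,\tau_{i'}),
\]
and, for each residue $a$ modulo $p$ and each pair of letters $\chi$, the function
\[
\theta_{l,a,\chi}(\tau):=\sum_{i\ge l,\ i\equiv a}10^{-i}\,[\chi_i(\tau)=\chi].
\]
Thus $\dim U_l\le D:=4+p(b+1)^2$, independently of $n$.

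An \emph{$l$-cell} is a nonempty set consisting of all words with prescribed letters $\tau_{l-1},\tau_l,\tau_{l+1}$. There are at most $(b+1)^3$ of them. Let $V_l$ be the space of functions on $W$ that agree on each $l$-cell with some element of $U_l$. On an $l$-cell, $t_{l+1}$ is affine in $t_l$, $\Theta_{l+1}$ is a multiple of $\Theta_l$, the difference $\theta_{l,a,\chi}-\theta_{l+1,a,\chi}$ is constant, and $q_l-q_{l+1}$ is a linear combination of the $\theta_{l+1,a,\chi}$. Therefore
\begin{equation}\label{eq:nested}
U_{l+1}\subset V_l .
\end{equation}

Let us return to a fixed nonzero word $\sigma$, with $m$, $K$ and $Z_l$ as before. Each $Z_l$ is a union of $l$-cells. For $l\le m$ and $\tau\in W$ we write
\[
\tau^{(l)}:=(\sigma_1,\dots,\sigma_{l-1},\tau_l,\dots,\tau_n),
\]
which again belongs to $W$. The next lemma provides a minorant of $K$ that is still positive on the words after $\sigma$, but is governed by the spaces $U_l$ of bounded dimension.

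\begin{lemma}[Minorant]\label{lem:minorant}
There is a function $H:W\to\R$, independent of $\delta$, with the following properties.
\begin{enumerate}[(i)]
\item $K-H=\sum_{l=1}^mr^lX_l$, where $X_l\in V_l$, $X_l=0$ on $Z_l$, and $\gamma/2\le X_l\le8$ outside $Z_l$. In particular, $H=K$ at $\sigma^-$ and at $\sigma$.
\item Let $\tau>\sigma$, and let $l$ be the minimum of $m$ and the first position at which $\tau$ and $\sigma$ differ. Then $\gamma r^l/2\le H(\tau)\le6r^l$.
\item For $l\le m$, the function $\tau\mapsto H(\tau^{(l)})$ is the sum of an element of $U_l$ and a function of $\tau_l$.
\end{enumerate}
\end{lemma}
\begin{proof}
We define functions $G_l$ on pairs of letters. Put $G_l(i,i'):=\rho(\sigma_l,i)$ for $l<m$, $G_l:=0$ for $l>m$, and
\[
G_m(\chi):=\begin{cases}
\gamma&\text{if }\chi>\chi_m(\sigma),\\
0&\text{if }\chi=\chi_m(\sigma),\\
K_m(\sigma^-)&\text{if }\chi=\chi_m(\sigma^-),\\
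-4&\text{otherwise.}
\end{cases}
\]
By Lemma~\ref{lem:scales} we have $K_m(\sigma)=0$ and $r^mK_m(\sigma^-)=K(\sigma^-)<0$. Thus all $G_l$ take values in $[-4,1/5]$, and $G_l(\chi_l(\sigma))=0$. The same lemma gives, for $l\le m$,
\begin{equation}\label{eq:KG}
K_l-G_l\circ\chi_l=0\ \text{ on }Z_l,\qquad \gamma\le K_l-G_l\circ\chi_l\le7\ \text{ outside }Z_l .
\end{equation}
With $\hat G_l:=G_l-G_l(0,0)$, we set
\[
\tilde H(\tau):=\sum_{l\equiv l'}10^{-l-l'}\,\hat G_l(\chi_{l'}(\tau))-q_1(\tau),\qquad H:=\tilde H-\tilde H(\sigma),
\]
where the sum runs over ordered pairs $(l,l')$.

To prove (iii), freeze the letters before some position $k\le m$. In the displayed sum, the terms with $l'\ge k$ add up to a linear combination of the $\theta_{k,a,\chi}$. Those with $l'=k-1$ depend only on $\tau_k$, and the others are constant. Similarly, $q_1$ becomes the sum of $q_k$, a linear combination of the $\theta_{k,a,\chi}$, and a constant. This proves (iii).

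For $l<l'$ with $l\equiv l'$, put
\[
E_{l,l'}(\tau):=\hat G_l(\chi_{l'}(\tau))-\hat\rho(\tau_l,\tau_{l'}),\qquad
E'_{l,l'}(\tau):=G_{l'}(\chi_l(\tau))-G_{l'}(\chi_l(\sigma)).
\]
Then $|E_{l,l'}|\le10$ and $|E'_{l,l'}|\le5$. We make three observations.
\begin{itemize}
\item If $l<m$, then $E_{l,l'}(\tau)=\hat\rho(\sigma_l,\tau_{l'})-\hat\rho(\tau_l,\tau_{l'})$ vanishes on $Z_l$.
\item If $l\ge m$, then $E_{l,l'}$ vanishes on $Z_m$. Indeed, $l'\ge m+2$ forces $\chi_{l'}=(0,0)$ there.
\item $E'_{l,l'}$ is identically zero unless $l'\le m$. In that case $l+1<m$, and $E'_{l,l'}$ vanishes on $Z_l\cap Z_{l+1}$.
\end{itemize}
In particular, all these functions vanish at $\sigma$. Separating the terms with $l=l'$ in $\tilde H$, we obtain
\[
H=\sum_{l=1}^m r^l\,G_l\circ\chi_l+\sum_{l<l',\ l\equiv l'}10^{-l-l'}\big(E_{l,l'}+E'_{l,l'}\big).
\]
We distribute the terms of the second sum, with their coefficients, among the scales $1,\dots,m$. The term $E_{l,l'}$ goes to scale $\min\{l,m\}$. If $l'\le m$, the term $[\tau_l\ne\sigma_l]E'_{l,l'}$ goes to scale $l$, and the term $[\tau_l=\sigma_l]E'_{l,l'}$ goes to scale $l+1$. Let $r^l\eta_l$ be the total received by scale $l$, so that
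\begin{equation}\label{eq:H}
H=\sum_{l=1}^mr^l\big(G_l\circ\chi_l+\eta_l\big).
\end{equation}
By the three observations, $\eta_l=0$ on $Z_l$. Since $\sum_{l'>l,\,l'\equiv l}10^{-l-l'}\le2\cdot10^{-p}r^l$, we also have
\[
|\eta_l|\le2\cdot10^{-p}\Big(\frac{10}{1-r}+5+\frac5r\Big)\le10^{-9}=\frac\gamma2 .
\]
Moreover $\eta_l\in V_l$. Indeed, on an $l$-cell the terms of type $E'$ received by scale $l$ are constant. Those of type $E$ add up to a linear combination of $1$, the $\theta_{l,a,\chi}$ and, when $l=m$, the function $q_m$.

Now (i) follows from~\eqref{eq:KG} and Lemma~\ref{lem:scales}(iii), with $X_l:=K_l-G_l\circ\chi_l-\eta_l$. In the situation of (ii), the terms of~\eqref{eq:H} before the $l$-th vanish, and every parenthesis has absolute value at most $5$. Hence $H(\tau)\le6r^l$. If $l<m$, then $\tau_l>\sigma_l$ and
\[
H(\tau)\ge r^l\Big(\frac15-\frac\gamma2-\frac{5r}{1-r}\Big)\ge\frac{\gamma r^l}2 .
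\]
If $l=m$, then $\chi_m(\tau)>\chi_m(\sigma)$ and $H(\tau)\ge r^m(\gamma-\gamma/2)$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:factor}]
Put
\[
\varphi(\tau):=\Theta_1(\tau)=\delta^{\,2\sum_iw_i\tau_i},\qquad\Omega_l(\tau):=\delta^{\,\sum_{i<l}w_i\tau_i}.
\]
For every word and every $l$ we have
\begin{equation}\label{eq:tail}
0\le\sum_{i>l}w_i\tau_i\le w_l/8 .
\end{equation}
Hence $\varphi$ is strictly decreasing on $W$, and $\varphi(\tau')/\varphi(\tau)\to0$ as $\delta\to0$ whenever $\tau'>\tau$.\smallskip

\emph{The generators.} Let $M:=20/\gamma=10^{10}$. For each $l$ and each $l$-cell, apply Lemma~\ref{lem:net} to the restriction of $U_l$ to the cell, once with $w=1$ and once with $w=\Theta_l$. Extend the resulting functions by zero to $W$, and add their products with $\Omega_l$. This gives $J\le C_0n$ nonnegative functions on $W$, with $C_0:=4(b+1)^3(DM)^D$. Let $\mathcal C$ be their conic hull.

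Call $g\in V_l$ \emph{$l$-regular} if, on each $l$-cell, $aw\le g\le Maw$ for some $a\ge0$ and some $w\in\{1,\Theta_l\}$. By construction, both $g$ and $\Omega_lg$ then belong to $\mathcal C$.

We claim that, if $\delta$ is small enough, then for every nonzero word $\sigma$
\begin{equation}\label{eq:claim}
K+\mu F\in\mathcal C,\qquad\text{where}\quad
F:=\frac{\varphi-\varphi(\sigma)}{\varphi(\sigma^-)-\varphi(\sigma)},\quad\mu:=-K(\sigma^-)=\beta^{-m}\Vert s\Vert^2 .
\end{equation}
This implies the proposition. Indeed, let $y_i$ list the values of the $J$ generators at the $i$-th word, and let $\varphi_i$ be the value of $\varphi-\min\varphi$ at that word. If $\sigma$ is the $j$-th word, then the left-hand side of~\eqref{eq:factor}, as a function of $i$, equals $\lambda_j\beta^m(K+\mu F)$.

The functions $X_l$ of Lemma~\ref{lem:minorant}(i) are $l$-regular, so $K-H\in\mathcal C$. It remains to treat $T:=H+\mu F$, which vanishes at $\sigma^-$ and at $\sigma$.\smallskip

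\emph{A telescoping sum.} Define
\[
Y_l(\tau):=T(\tau^{(l)})-\delta^{\,w_l(\tau_l-\sigma_l)}\,T(\tau^{(l+1)})\quad(l<m),\qquad Y_m(\tau):=T(\tau^{(m)}).
\]
Since $\tau^{(1)}=\tau$ and $\Omega_1=1$, we have the identity
\begin{equation}\label{eq:telescope}
T(\tau)=\sum_{l=1}^m\frac{\Omega_l(\tau)}{\Omega_l(\sigma)}\,Y_l(\tau).
\end{equation}
The function $\tau\mapsto\varphi(\tau^{(l)})$ is a positive multiple of $\Theta_l$. Together with Lemma~\ref{lem:minorant}(iii) and~\eqref{eq:nested}, this shows that $Y_l\in V_l$. Furthermore, $Y_l=0$ on $Z_l$. For $l<m$ this holds because $\tau^{(l)}=\tau^{(l+1)}$ there, and for $l=m$ because $\tau^{(m)}\in\{\sigma^-,\sigma\}$.\smallskip

\emph{The remaining cells.} We let $\delta\to0$, recalling that $H$ and $\mu$ do not depend on $\delta$. For $l<m$, the words $\tau^{(l+1)}$ and $\sigma^-$ share their first $l$ letters, so~\eqref{eq:tail} gives
\begin{equation}\label{eq:next}
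T(\tau^{(l+1)})=O(\delta^{-w_l/4}).
\end{equation}
An $l$-cell outside $Z_l$ is of one of the following two types.

\begin{enumerate}[(a)]
\item Either $l<m$ and $\tau_l>\sigma_l$, or $l=m$ and $\chi_m(\tau)>\chi_m(\sigma)$. Then $\tau^{(l)}>\sigma$, so $F(\tau^{(l)})\to0$. If $l<m$, the second term of $Y_l$ tends to zero by~\eqref{eq:next}. Hence $Y_l(\tau)\to H(\tau^{(l)})$. By Lemma~\ref{lem:minorant}(ii), for small $\delta$ we have $\frac25\gamma r^l\le Y_l\le8r^l$ on the cell.

\item Either $l<m$ and $\tau_l<\sigma_l$, or $l=m$ and $\chi_m(\tau)<\chi_m(\sigma^-)$. Then $\tau^{(l)}<\sigma^-$, so
\[
\Gamma(\tau):=\frac{\varphi(\tau^{(l)})}{\varphi(\sigma^-)}\to\infty
\qquad\text{and}\qquad \frac{T(\tau^{(l)})}{\Gamma(\tau)}\to\mu .
\]
If $l<m$, put $k:=\sigma_l-\tau_l\ge1$. By~\eqref{eq:tail} we have $\Gamma(\tau)\ge\delta^{-2kw_l+w_l/4}$. By~\eqref{eq:next}, the second term of $Y_l$ is $O(\delta^{-kw_l-w_l/4})$, which is $o(\Gamma(\tau))$. Hence, for small $\delta$, we have $\frac12\mu\Gamma\le Y_l\le2\mu\Gamma$ on the cell, and $\Gamma$ is a positive multiple of $\Theta_l$.
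\end{enumerate}
There are finitely many triples $(\sigma,l,\tau)$, so a single $\delta$ makes every $Y_l$ $l$-regular, for every $\sigma$. By~\eqref{eq:telescope} we get $T\in\mathcal C$, and~\eqref{eq:claim} follows.
\end{proof}

\subsection{The algorithm follows the polygonal line}\label{sub:follow}

We need a perturbed form of the standard fact that a gradient step is nonexpansive.

\begin{lemma}[Comparison of steps]\label{lem:compare}
Let $\Psi:\R^d\to\R$ be convex with $1$-Lipschitz gradient. Suppose that $\zeta,g\in\R^d$ and $\eta\ge0$ satisfy $\Psi(z)\ge\Psi(\zeta)+\langle g,z-\zeta\rangle-\eta$ for all $z$. Then, for all $x$,
\[
\Vert(x-\nabla\Psi(x))-(\zeta-g)\Vert^2\le\Vert x-\zeta\Vert^2+2\eta .
\]
\end{lemma}
\begin{proof}
Put $u:=\nabla\Psi(x)-g$. The descent lemma gives
\[
\Psi(x-u)\le\Psi(x)-\langle\nabla\Psi(x),u\rangle+\tfrac12\Vert u\Vert^2 .
\]
The hypothesis at $z=x-u$, combined with $\Psi(\zeta)\ge\Psi(x)+\langle\nabla\Psi(x),\zeta-x\rangle$, gives
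\[
\Psi(x-u)\ge\Psi(x)-\langle u,x-\zeta\rangle-\langle g,u\rangle-\eta .
\]
Therefore $\Vert u\Vert^2-2\langle u,x-\zeta\rangle\le2\eta$, which is the assertion.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Fix $n$ and the data of Proposition~\ref{prop:factor}. We use two small parameters, choosing first $\varepsilon>0$ and then $\nu>0$.\smallskip

\emph{The inequalities.} In the space $\R^{n(b+1)}\times\R\times\R^J\times\R$, whose dimension we denote by $d_1$, consider the vectors
\begin{gather*}
z_i:=(v_i,\ \varepsilon\varphi_i,\ \varepsilon y_i,\ 1/\varepsilon),\qquad h:=(0,\ 1/\varepsilon,\ 0,\ 0),\\
g_j:=\big(\lambda_js_j,\ 0,\ 0,\ -\varepsilon(\varphi_j+\lambda_j\langle s_j,v_j\rangle)\big).
\end{gather*}
By Lemma~\ref{lem:length}, we can fix $\varepsilon$ so small that
\begin{equation}\label{eq:eps}
\Vert z_0-z_N\Vert\le1,\qquad\Big\Vert\frac{g_j}{\lambda_j}-(z_j-z_{j-1})\Big\Vert\le\frac1{2N^2}\quad(1\le j\le N).
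\end{equation}
Let $Q$ be the cone of all vectors in the span of $z_0,\dots,z_N$ whose third block is nonnegative. It contains every $z_i$. We write $Q=\{z:Bz\le0\}$, where $B$ has at most $J+2d_1$ rows and is scaled so that $\Vert B\Vert\le1/2$.

We have $\langle h,z_i\rangle=\varphi_i$, and~\eqref{eq:factor} says that $\langle h+g_j,z_i\rangle=\langle u_j,y_i\rangle$. By linearity, on $Q$ the form $\langle h+g_j,\cdot\rangle$ is the inner product of the third block with $u_j/\varepsilon$. Since the left-hand side of~\eqref{eq:factor} vanishes for $i\in\{j-1,j\}$, we obtain
\begin{equation}\label{eq:support}
\langle h+g_j,\cdot\rangle\ge0\ \text{ on }Q,\qquad\langle h+g_j,\cdot\rangle=0\ \text{ on the segment }[z_{j-1},z_j].
\end{equation}
By Farkas' lemma, $h+g_j=-B^\top\xi_j$ for some $\xi_j\ge0$.

Let $A$ be the matrix $B$ with the additional row $\sqrt\nu\,h^\top$. For small $\nu$ we have $\Vert A\Vert\le1$, and the function~\eqref{eq:f} reads
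\[
f(z)=\tfrac12\Vert(Bz)_+\Vert^2+\tfrac\nu2\big(\langle h,z\rangle_+\big)^2 .
\]
We start at $x_0:=z_0$. Since $\varphi_0>0=\varphi_N$, we have $x_0\notin\Sol$ and $z_N\in\Sol$. In particular $d_\Sol(x_0)\le1$.\smallskip

\emph{Approximate subgradients.} Let $\zeta\in[z_{j-1},z_j]$ and $t:=\langle h,\zeta\rangle\in[\varphi_j,\varphi_{j-1}]$. For every $z$, \eqref{eq:support} gives
\[
\langle h,z-\zeta\rangle=\langle h+g_j,z\rangle-\langle g_j,z-\zeta\rangle\ge-\Vert\xi_j\Vert\,\Vert(Bz)_+\Vert-\langle g_j,z-\zeta\rangle .
\]
Using the convexity of the second term of $f$ and completing the square, we get
\begin{equation}\label{eq:approx}
\begin{aligned}
f(z)&\ge f(\zeta)+\nu t\,\langle h,z-\zeta\rangle+\tfrac12\Vert(Bz)_+\Vert^2\\
&\ge f(\zeta)-\nu t\,\langle g_j,z-\zeta\rangle-\tfrac12\nu^2t^2\Vert\xi_j\Vert^2 .
\end{aligned}
\end{equation}

\emph{Following one edge.} Let the stepsizes be admissible. We define indices $0=k_0\le k_1\le\dots\le k_{N-1}$. Given $k_{j-1}$ with $j\le N-1$, start from $a_{k_{j-1}}:=0$ and, as long as $a_k\le1$, set
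\[
\zeta_k:=z_{j-1}+a_k(z_j-z_{j-1}),\qquad a_{k+1}:=a_k+\omega_k,\qquad\omega_k:=\alpha_k\nu\lambda_j\langle h,\zeta_k\rangle .
\]
Since $\langle h,\zeta_k\rangle\ge\varphi_j>0$ and $\sum_k\alpha_k=\infty$, there is a first index $k_j\ge k_{j-1}$ with $a_{k_j+1}>1$. It satisfies $0\le1-a_{k_j}\le\nu\lambda_j\varphi_0$.

For $k_{j-1}\le k<k_j$, apply Lemma~\ref{lem:compare} to $\Psi=\alpha_kf$, with $\zeta=\zeta_k$ and $g=-\omega_kg_j/\lambda_j$. By~\eqref{eq:approx} we may take $2\eta=\omega_k\nu\varphi_0\Vert\xi_j\Vert^2/\lambda_j$. By~\eqref{eq:eps}, the point $\zeta_k-g$ is within $\omega_k/(2N^2)$ of $\zeta_{k+1}$. Hence
\[
\Vert x_{k+1}-\zeta_{k+1}\Vert\le\Big(\Vert x_k-\zeta_k\Vert^2+\omega_k\,\frac{\nu\varphi_0\Vert\xi_j\Vert^2}{\lambda_j}\Big)^{1/2}+\frac{\omega_k}{2N^2}.
\]
We iterate this estimate, using $\sqrt{(X+Y)^2+Z}\le\sqrt{X^2+Z}+Y$ for $X,Y,Z\ge0$. The $\omega_k$ involved add up to at most $1$, so
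\[
\Vert x_{k_j}-z_j\Vert\le\Vert x_{k_{j-1}}-z_{j-1}\Vert+\frac1{2N^2}
+\Vert\xi_j\Vert\sqrt{\frac{\nu\varphi_0}{\lambda_j}}+\nu\lambda_j\varphi_0\Vert z_j-z_{j-1}\Vert .
\]
Fix $\nu$ so small that, for every $j$, the last two terms add up to at most $1/(2N^2)$. This choice does not depend on the stepsizes. We conclude that
\begin{equation}\label{eq:close}
\Vert x_{k_j}-z_j\Vert\le1/N,\qquad0\le j\le N-1 .
\end{equation}

\emph{Conclusion.} By~\eqref{eq:close} and Lemma~\ref{lem:length},
\[
\ell(\{x_k\})\ge\sum_{j=1}^{N-1}\Vert x_{k_j}-x_{k_{j-1}}\Vert\ge\sum_{j=1}^{N-1}\Vert s_j\Vert-2\ge6^n-3\ge2^n\,d_\Sol(x_0).
\]
The matrix $A$ has at most $C_1n$ rows and at most $C_1n$ columns, for an absolute constant $C_1$. Given $d\ge C_1$, take $n=\lfloor d/C_1\rfloor$ and append zero columns to $A$ and zero coordinates to $x_0$. Then~\eqref{eq:lower} holds with $c=1/(2C_1)$.
\end{proof}

\subsection{A variant: linear programming}

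The cone $Q$ can also be imposed as a constraint instead of being penalized. From now on, $c$ denotes a positive absolute constant that may be decreased from one statement to the next.

\begin{proposition}[Projected gradient]\label{prop:LP}
For every sufficiently large $d$ there are a solvable linear program $\min_{x\in C}\langle\bar h,x\rangle$, with $C\subset\R^d$ defined by at most $d$ linear inequalities, and a feasible point $x_0$ outside its solution set $\Sol$, such that for all admissible stepsizes the sequence
\[
x_{k+1}=P_C(x_k-\alpha_k\bar h),\qquad k\ge0,
\]
satisfies~\eqref{eq:lower}.
\end{proposition}
\begin{proof}
In the notation of the previous proof, take $C:=\{z\in Q:\langle h,z\rangle\ge0\}$, $\bar h:=\nu h$ and $x_0:=z_0$. Then $z_N\in\Sol$ and $x_0\notin\Sol$. Define $\zeta_k$ and $k_j$ as before, now with $\omega_k:=\alpha_k\nu\lambda_j$. For $k_{j-1}\le k<k_j$, \eqref{eq:support} yields $\zeta_{k+1}=P_C\big(\zeta_{k+1}-\alpha_k\nu(h+g_j)\big)$. Since $P_C$ is nonexpansive,
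\[
\Vert x_{k+1}-\zeta_{k+1}\Vert\le\Vert x_k-\zeta_{k+1}+\alpha_k\nu g_j\Vert\le\Vert x_k-\zeta_k\Vert+\frac{\omega_k}{2N^2}.
\]
Moreover $0\le1-a_{k_j}\le\nu\lambda_j$. Thus~\eqref{eq:close} holds for small $\nu$, and we conclude as before.
\end{proof}

\subsection{The time needed to accumulate the length}

Our examples evolve very slowly, and a standard computation shows that this cannot be avoided. Consider Algorithm~\ref{alg:GD} with $\alpha_k=1$. By~\cite[Lemma~3.5]{BD},
\[
f(x_{k+1})+\tfrac12\Vert x_{k+1}-z\Vert^2\le f(z)+\tfrac12\Vert x_k-z\Vert^2\qquad\text{for all }z .
\]
Taking $z=P_\Sol(x_0)$ and using $f(x_0)\le\frac12d_\Sol(x_0)^2$, we get $\sum_{k\ge0}f(x_k)\le d_\Sol(x_0)^2$. Taking $z=x_k$ and summing by parts, we then get $\sum_{k\ge0}(k+1)\Vert x_{k+1}-x_k\Vert^2\le2d_\Sol(x_0)^2$. By the Cauchy--Schwarz inequality, the first $k$ steps have total length at most $\sqrt{2(1+\log k)}\,d_\Sol(x_0)$. Hence, in any example, an exponential length requires doubly exponentially many iterations.

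\section{Projection Algorithms}

In~\cite{BD}, projection methods are viewed as gradient-type methods in order to bound their length from above. Here we go in the opposite direction and realize Algorithm~\ref{alg:GD} as a projection method for very simple sets.

\subsection{Alternating Projections}

Let $V$ be a linear subspace of $\R^d$. We look for a point of $\Sol=V\cap\R^d_+$.

\begin{algo}[Alternating projections, subspace and orthant]\label{alg:AP}
Given $x_0\in V$, set
\[
y_{k+1}=(x_k)_+,\qquad x_{k+1}=P_V(y_{k+1}),\qquad k\ge0 .
\]
\end{algo}

As in~\cite[Theorem~4.2]{BD}, the two sequences are considered separately, so the zigzag between the two sets does not count towards the length.

\begin{theorem}\label{thm:AP}
For every sufficiently large $d$ there are a linear subspace $V\subset\R^d$ and a point $x_0\in V\setminus\R^d_+$ such that both sequences $\{x_k\}_{k\ge0}$ and $\{y_k\}_{k\ge1}$ of Algorithm~\ref{alg:AP} have length at least $2^{cd}\,d_\Sol(x_0)$.
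\end{theorem}
\begin{proof}
Apply Theorem~\ref{thm:main} in dimension $d':=\lfloor(d-1)/2\rfloor$. Append one zero column and, if necessary, some zero rows to the matrix, so that $A\in\R^{(d-d'-1)\times(d'+1)}$. Let $e$ be the last basis vector of $\R^{d'+1}$, so that $Ae=0$. Denote by $\{\bar x_k\}$ the iterates of Algorithm~\ref{alg:GD} with $\alpha_k=1$, and by $\bar x_*$ the solution closest to $\bar x_0$. The iterates are bounded, by Lemma~\ref{lem:compare} with $\zeta=\bar x_*$, $g=0$ and $\eta=0$.

Choose an orthogonal matrix $O$ with $Oe=\one/\sqrt{d'+1}$, and put $E:=O(I-A^\top A)^{1/2}$. Then $Ee=\one/\sqrt{d'+1}$. Adding a multiple of $e$ to $\bar x_0$ translates $\bar x_*$ and all $\bar x_k$ by the same vector. We may therefore assume that $E\bar x_*\ge0$ and $E\bar x_k\ge0$ for all $k$.

The linear map $\Lambda\bar x:=(-A\bar x,E\bar x)$ is an isometry into $\R^d$. Let $V$ be its range, so that $P_V=\Lambda\Lambda^\top$. We have $(\Lambda\bar x_k)_+=\Lambda\bar x_k+((A\bar x_k)_+,0)$, and hence
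\[
P_V\big((\Lambda\bar x_k)_+\big)=\Lambda\big(\bar x_k-A^\top(A\bar x_k)_+\big)=\Lambda\bar x_{k+1}.
\]
Thus Algorithm~\ref{alg:AP}, started at $x_0:=\Lambda\bar x_0\notin\R^d_+$, produces $x_k=\Lambda\bar x_k$. Since $\Lambda\bar x_*\in\Sol$, we have $d_\Sol(x_0)\le\Vert\bar x_0-\bar x_*\Vert$, and the estimate for $\{x_k\}$ follows from Theorem~\ref{thm:main}.

Finally, $P_V$ is nonexpansive and $\Vert x_1-x_0\Vert\le\Vert y_1-x_0\Vert\le d_\Sol(x_0)$. Therefore $\ell(\{y_k\})\ge\ell(\{x_k\})-d_\Sol(x_0)$, and it suffices to decrease $c$.
\end{proof}

The sequence $\{y_k\}$ is also the projected gradient sequence, with stepsize $1$, for the nonnegative least squares problem $\min_{y\ge0}\frac12\Vert P_{V^\perp}y\Vert^2$. A perturbation of this problem gives an example for the Lasso. Recall that the proximal map of $t\Vert\cdot\Vert_1$ is the soft thresholding $S_t(u)=(u-t\one)_+-(-u-t\one)_+$.

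\begin{corollary}[Iterative soft thresholding]\label{cor:lasso}
For every sufficiently large $d$ there are $X\in\R^{(d+1)\times d}$, $a\in\R^{d+1}$, $\lambda>0$ and a point $x_0$ outside the set $\Sol$ of minimizers of $\frac12\Vert Xx-a\Vert^2+\lambda\Vert x\Vert_1$, such that the proximal-gradient sequence
\[
x_{k+1}=S_{\lambda/L}\Big(x_k-\tfrac1LX^\top(Xx_k-a)\Big),\qquad L=\Vert X\Vert^2,
\]
satisfies~\eqref{eq:lower}.
\end{corollary}
\begin{proof}
Take the proper subspace $V$ and the bounded sequence $\{y_k\}$ from Theorem~\ref{thm:AP}. Let $y_*$ be the point of $V\cap\R^d_+$ closest to $y_1$. The first projection does not increase the distance to $V\cap\R^d_+$, so $\ell(\{y_k\})\ge2^{cd}\Vert y_1-y_*\Vert$. Also $y_1\ne y_*$, because the sequence is not constant. Choose $\lambda>0$ with $P_Vy_k\ge-2\lambda\one$ for all $k$. Then $S_\lambda(P_Vy_k+\lambda\one)=(P_Vy_k)_+=y_{k+1}$.

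For $\varepsilon>0$, let $X$ be the matrix $P_{V^\perp}$ with the additional row $\varepsilon\one^\top$, and let $a:=(0,\,\varepsilon\langle\one,y_*\rangle+\lambda/\varepsilon)$. Then
\[
X^\top(Xx-a)=P_{V^\perp}x+\varepsilon^2\langle\one,x-y_*\rangle\one-\lambda\one .
\]
At $x=y_*$ this equals $-\lambda\one$. Since $y_*\ge0$, it follows that $y_*\in\Sol$.

As $\varepsilon\to0$ we have $L\to1$, and the iteration map converges locally uniformly to $x\mapsto S_\lambda(P_Vx+\lambda\one)$. Starting from $x_0:=y_1$, we thus have $x_k\to y_{k+1}$ for each fixed $k$. For small $\varepsilon$, this gives
\[
\ell(\{x_k\})\ge2^{cd-1}\Vert y_1-y_*\Vert\ge2^{cd-1}d_\Sol(x_0).
\]
The length is positive, so $x_0\notin\Sol$. Decreasing $c$ completes the proof.
\end{proof}

\subsection{Averaged Projections}

Now let $H_1,\dots,H_m\subset\R^d$ be closed half-spaces with nonempty intersection $\Sol$. All of them receive the same weight, as in~\cite[Algorithm~4.3]{BD}.

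\begin{algo}[Averaged projections onto half-spaces]\label{alg:averaged}
Given $x_0\in\R^d$, set
\[
x_{k+1}=\frac1m\sum_{i=1}^mP_{H_i}(x_k),\qquad k\ge0 .
\]
\end{algo}

\begin{proposition}\label{prop:averaged}
For every sufficiently large $d$ there are $m\le d$ half-spaces of $\R^d$, each with the origin on its boundary, and a point $x_0\notin\Sol$, such that Algorithm~\ref{alg:averaged} satisfies~\eqref{eq:lower}.
\end{proposition}
\begin{proof}
Apply Theorem~\ref{thm:main} in dimension $d':=\lfloor d/2\rfloor$, and let $a_1,\dots,a_q$ be the rows of $A$. Then $q\le d'$ and $\Vert a_i\Vert\le1$. In $\R^{d'}\times\R$, consider the $2q$ half-spaces through the origin with outer unit normals
\[
\big(a_i,\ \pm\sqrt{1-\Vert a_i\Vert^2}\big),\qquad i=1,\dots,q .
\]
Their intersection contains $\{x:Ax\le0\}\times\{0\}$. When the $2q$ projections of a point $(x,0)$ are averaged, the last coordinates cancel in pairs, and the result is $\big(x-\frac1qA^\top(Ax)_+,\,0\big)$. This is Algorithm~\ref{alg:GD} with the admissible stepsizes $\alpha_k=1/q$. It remains to add $d-d'-1$ free coordinates.
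\end{proof}

\paragraph{General Conclusion.} For each of the methods above, and for large $d$, the worst-case ratio between the length of the iterates and the initial distance to the solution set lies between $2^{cd}$ and $12(3\sqrt{d+1})^d$. Thus no subexponential bound that is independent of the data is possible, even for the simplest polyhedral instances of the framework of~\cite{BD}. Our argument does not determine the best exponent for these instances, and it does not provide long examples in dimensions of practical size.

\end{document}
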